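\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Keep}{\mathsf{Keep}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\zone}{z_{\mathrm{one}}}
\newcommand{\ztwo}{z_{\mathrm{two}}}
\newcommand{\zres}{z_{\mathrm{reset}}}
\newcommand{\zex}{z_{\mathrm{ex}}}

\title{Winner-Take-All Without Noise:\\ Tight Size Bounds for Four Spiking Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch, Musco and Parter showed that two inhibitors suffice for self-stabilizing winner-take-all (WTA) among $n$ stochastic spiking neurons. Their networks use noise to break ties. We ask how far these networks can be derandomized. We make every neuron a deterministic threshold unit and let each output have its own real weights. We keep Dale's principle, nonnegative biases, and the rule that an output hears only its own input, itself and the auxiliary neurons.

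The number of auxiliary neurons needed then depends strongly on their wiring. With unconnected inhibitors driven only by the outputs, as in the original networks, it is exactly $n-1$. If the inputs may also drive these inhibitors, it is $\sqrt{2n}+O(1)$. If the inhibitors are driven only by the outputs, but may inhibit each other and fire in two successive sub-rounds, it is $\Theta(\log^{2/3}n)$. With arbitrarily wired excitatory and inhibitory auxiliary neurons, it is $\Theta(\sqrt{\log n})$.

The lower bounds allow unlimited convergence time. The matching networks are self-stabilizing and converge in $O(\log^3 n)$ rounds. In the last two cases, the auxiliary layer has too few states even to name the winner.
\end{abstract}

\section{Introduction}

Noise lets identical neurons behave differently. Lynch, Musco and Parter \cite{LMP17} used this to build very small networks that select one of $n$ equally stimulated neurons: two inhibitors suffice for convergence in $O(\log n)$ expected rounds. They observed that the inhibitors of an efficient network act almost deterministically, so that the useful randomness is in the competing outputs.

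Ties can also be broken by fixed differences between the synaptic weights of the competitors. In this paper we measure how well such differences can replace noise.

\subsection{Model and Problem Statement}

\paragraph{Model.} We use the spiking networks of \cite{LMP17} at zero temperature, so a neuron fires exactly when its potential is positive. There are $n$ inputs, $n$ outputs and $\alpha$ auxiliary neurons. Every neuron is either excitatory or inhibitory, and none fires without excitation. Outputs interact only through the auxiliary neurons. Identical noise-free outputs could never be separated, so we allow each output its own weights and bias. Section~\ref{sec:model} gives the details.

\paragraph{The WTA Problem.} Some set of inputs fires steadily. From any initial state, the network must settle on one firing output whose input belongs to this set. If no input fires, all outputs must fall silent.

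\paragraph{Related Work.} The tradeoff between size and time for stochastic WTA was introduced in \cite{LMP17} and developed in \cite{LMP19}. A recent report \cite{Sen26} addresses the remaining gap for symmetric networks with two auxiliary neurons. The deterministic circuits cited in \cite{LMP17}, from \cite{LRMM88,Maa00}, use $\Omega(n)$ auxiliary neurons. We know of no earlier lower bound on the size of noise-free WTA networks in this model that grows with $n$. For the indexing problem, noise is known to give little advantage \cite{LMP17b}.

Deterministic selection over a few shared lines is also the subject of bus arbitration; see Kipnis \cite{Kip89}. There each competitor has its own combinational logic, and the standard binary scheme uses about $\log n$ lines. Here each competitor is a single threshold unit with sign-constrained weights, and two of our networks use $o(\log n)$ auxiliary neurons in total.

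\subsection{Our Contribution}

\paragraph{Size Bounds.} A synapse from an input to an auxiliary neuron is called \emph{feedforward}. In the basic networks of \cite{LMP17}, all auxiliary neurons are inhibitors, they are not connected to each other, and there are no feedforward synapses. We begin with this architecture and relax it in steps. All theorems refer to the noise-free model of Section~\ref{sec:model}, with $n\ge2$, and logarithms are to base $2$.

\begin{theorem}[Unconnected inhibitors]\label{thm:plain}
Consider networks whose auxiliary neurons are inhibitors with no synapses among them.
\begin{enumerate}
\item[(1)] Without feedforward synapses, the least number of inhibitors that solves WTA is $n-1$. This remains true if synapses among the inhibitors are allowed but all inhibitors fire in the same sub-round.
\item[(2)] With feedforward synapses, the least number is between $a-2$ and $a$, where $a=\sqrt{2n}+O(1)$ is the least positive integer with $\binom a2\ge n$.
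\end{enumerate}
The upper bounds are attained with convergence in four rounds.
\end{theorem}

The discussion in \cite{LMP17} asks what connections between auxiliary neurons can achieve, and asks for lower bounds in their presence. Our two main results answer these questions for the size of noise-free networks.

\begin{theorem}[Interconnected inhibitors]\label{thm:main}
Consider networks whose auxiliary neurons are all inhibitors, with no feedforward synapses. The inhibitors may be connected arbitrarily and may fire in two successive sub-rounds.
\begin{enumerate}
\item[(1)] Some such network with $O(\log^{2/3}n)$ inhibitors solves WTA in $O(\log^3n)$ rounds.
\item[(2)] For large $n$, every such network that solves WTA has at least $\frac12\log^{2/3}n$ inhibitors.
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary auxiliary neurons]\label{thm:general}
Every network that solves WTA has at least $\sqrt{\log n}-1$ auxiliary neurons. Some network with feedforward synapses and $O(\sqrt{\log n})$ interconnected auxiliary neurons solves WTA in $O(\log^3n)$ rounds. With two auxiliary sub-rounds, only one auxiliary neuron needs to be excitatory. If more may be excitatory, one auxiliary sub-round suffices.
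\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Auxiliary neurons} & \textbf{Feedforward} & \textbf{Optimal number} & \textbf{Rounds achieved}\\
\hline
Unconnected inhibitors & no & $n-1$ & $3$\\
Unconnected inhibitors & yes & $\sqrt{2n}+O(1)$ & $4$\\
Connected inhibitors, two sub-rounds & no & $\Theta(\log^{2/3}n)$ & $O(\log^3n)$\\
Arbitrary & yes & $\Theta(\sqrt{\log n})$ & $O(\log^3n)$\\
\hline
\end{tabular}
\caption{The size of noise-free WTA networks. With noise, two inhibitors suffice in every row, with high probability and polynomial stability time \cite{LMP17}.}
\end{table}

\paragraph{Upper Bound Techniques.} We split the index of each output into digits and store them in its synaptic weights. In Theorem~\ref{thm:main} the inhibitors are powered by the outputs, so a step that silences every competitor also erases the inhibitors' memory. They avoid such steps by comparing the \emph{mean} of a digit over the firing outputs with a cut point, which reveals a side of the cut that is occupied. One inhibitor can measure one digit over a limited range of population sizes. With $\ell$-bit digits we need about $(\log n/\ell)^2$ measuring inhibitors and $O(\ell)$ others, which balance at $\ell=\log^{2/3}n$. In Theorem~\ref{thm:general}, an excitatory neuron borrows $O(\log n)$ idle outputs as memory. This lets the network undo a step that silences every competitor.

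\paragraph{Lower Bound Techniques.} For Theorem~\ref{thm:plain} we show that a network started from rest must choose its winner in two rounds or fail forever. For Theorem~\ref{thm:main}, an inhibitor can have $2^\alpha$ effective thresholds, but they occupy only $\alpha+1$ dyadic scales. So there is a population size $k$ at which almost all inhibitors measure poorly. We then find $k$ outputs that the inhibitors either all keep or all silence at once.

\subsection{Biological Interpretation}
Within this model, noise can replace a great deal of circuitry. In the basic architecture it reduces the number of inhibitors from $n-1$ to two, and no choice of heterogeneous weights recovers any of this saving. Inhibition of inhibitors recovers most of it. In the absence of feedforward synapses, however, it helps only if one inhibitor can act on another before the outputs fire again.

\paragraph{Road Map:} Section~\ref{sec:model} defines the model. Sections~\ref{sec:warm}, \ref{sec:main} and~\ref{sec:exc} prove Theorems~\ref{thm:plain}, \ref{thm:main} and~\ref{thm:general}. The appendix contains the wiring that turns our selection procedures into self-stabilizing networks.

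\section{Neural Network Model}\label{sec:model}

A network has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$ and $\alpha$ auxiliary neurons. Weights are real numbers. The outgoing weights of an \emph{excitatory} neuron are nonnegative, and those of an \emph{inhibitor} are nonpositive. Inputs and outputs are excitatory. Inputs receive no synapses, and $y_j$ receives synapses only from $x_j$, from itself and from auxiliary neurons. Every neuron has a nonnegative bias.

\paragraph{Dynamics.} In round $t$, the inputs fire in sub-round $(t,1)$ and the outputs in sub-round $(t,2)$. Each auxiliary neuron is either \emph{early}, and is updated in sub-round $(t,3)$, or \emph{late}, and is updated in sub-round $(t,4)$. The timing of \cite{LMP17} is the case in which all are early.

A neuron sees the most recent state of each presynaptic neuron from a strictly earlier sub-round. In particular, a late neuron sees the round-$t$ states of early neurons and the round-$(t-1)$ states of late neurons. Its potential is the weighted sum of the states it sees, minus its bias. It fires if and only if this potential is positive.

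\paragraph{The WTA Problem.} Let $X\subseteq[n]$ index the inputs that fire, the same in every round. Let $Y^t\subseteq[n]$ index the outputs that fire in round $t$, and let $Z^t$ be the set of firing auxiliary neurons. A network \emph{solves WTA in $T$ rounds} if, for every $X$ and every initial configuration $(Y^0,Z^0)$,
\[
Y^T\subseteq X,\qquad |Y^T|=\min(1,|X|),\qquad\text{and}\qquad Y^t=Y^T\text{ for all }t\ge T.
\]
It \emph{solves WTA} if this holds for some $T$.

Our lower bounds use only the execution \emph{from rest}. In it $Y^0=\emptyset$, and $Z^0$ is computed by the firing rule with all auxiliary neurons silent beforehand. If all auxiliary neurons are inhibitors, then $Y^t\subseteq X$ throughout this execution, since the other outputs receive no excitation.

\paragraph{Relation to the Stochastic Model.} Raising all biases by a small enough amount removes zero potentials and changes no execution. After the weights and biases are scaled up, sigmoidal spiking follows the noise-free execution for polynomially many rounds with high probability. Our networks therefore also work with the stochastic neurons of \cite{LMP17}.

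\section{Warm Up: Unconnected Inhibitors}\label{sec:warm}

In the next two networks, every synapse mentioned has weight $\pm1$ and every bias is $1/2$. In both, $Y^t\subseteq X$ for $t\ge1$, so we may assume $X\neq\emptyset$.

\paragraph{WTA with $n-1$ inhibitors.} For $i<n$, inhibitor $z_i$ is excited by all $y_j$ with $j>i$, and it inhibits $y_i$. Each $y_j$ is excited by $x_j$. The output $\max X$ is not inhibited from round $1$ on, so it fires from round $2$ on. All other outputs are silent from round $3$ on.

\paragraph{WTA with $\sqrt{2n}+O(1)$ inhibitors.} Label the inputs and outputs by distinct pairs $(k,l)$ with $1\le k<l\le a$. Output $y_{kl}$ is excited by $x_{kl}$ and inhibited by $z_k$ and $z_l$. Inhibitor $z_m$ is excited by the inputs $x_{kl}$ with $m<k$ and by the outputs $y_{kl}$ with $k<m<l$.

Let $(k^*,l^*)$ be the lexicographically largest label in $X$. From round $1$ on, all $z_m$ with $m<k^*$ fire. From round $2$ on, therefore, only outputs $(k^*,l)$ with $l\le l^*$ can fire, and $z_{k^*}$ and $z_{l^*}$ are silent. So $y_{k^*l^*}$ fires from round $3$ on, and it silences the other outputs from round $4$ on.

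\paragraph{Lower Bounds.} Both networks are fast. The next lemma explains why a slower network cannot be smaller.

\begin{lemma}[Two rounds decide]\label{lem:two}
Suppose a network solves WTA and all its auxiliary neurons are inhibitors. Suppose also that either (a) the inhibitors are unconnected, or (b) they share one sub-round and there are no feedforward synapses. Then on every $X\ne\emptyset$, the execution from rest has $Y^2=\{j\}$, where $j$ is the eventual winner.
\end{lemma}

\begin{proof}
Let $g(X,Y)$ be the set of inhibitors that would fire on inputs $X$ and outputs $Y$ if they received no inhibition. This set is monotone in both arguments. We have
\begin{equation}\label{eq:sandwich}
g(X,\emptyset)\subseteq Z^t\subseteq g(X,Y^t),\qquad Z^0=g(X,\emptyset),\qquad Z^1=g(X,Y^1).
\end{equation}
In case (a) this is immediate. In case (b) it follows from $Z^0=g(X,\emptyset)=\emptyset$.

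When an output fires for the first time, its self-loop is inactive and it overcomes a superset of $Z^0$. It would therefore have fired in round $1$. So $Y^t\subseteq Y^1$ for all $t$, and \eqref{eq:sandwich} gives $Z^t\subseteq Z^1$.

A member of $Y^2$ has overcome $Z^1$, the strongest inhibition that ever occurs, so it fires forever. If $Y^2$ were empty, then $Z^2=Z^0$ by \eqref{eq:sandwich}, and the outputs would be silent in every even round. Hence $Y^2$ consists of the winner alone.
\end{proof}

For any network that solves WTA, define its \emph{winner chain} by $X_1=[n]$ and $X_{m+1}=X_m\setminus\{j_m\}$, where $j_m$ is the winner from rest on $X_m$. Counting changes along a chain of inputs is the standard method for circuits with few negations \cite{Mar58,SW91}.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
The upper bounds were given above. For the lower bounds, let $Y^t_m$ and $Z^t_m$ describe the execution from rest on $X_m$.

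The pairs $(Z_m^0,Z_m^1)$ for $m\in[n]$ are distinct. Indeed, suppose $m<m'$ give the same pair. Output $j_{m'}$ has a firing input and sees the same inhibition in both executions. By Lemma~\ref{lem:two} it belongs to $Y^2_m=\{j_m\}$, although $j_m\notin X_{m'}$.

By \eqref{eq:sandwich}, the sets $Z^0_m$ are nested. The indices $m$ with $|Z_m^0|=k$ thus share the same $Z_m^0$. For these indices the sets $Y_m^1$ are nested, and hence so are the sets $Z_m^1$. The latter are distinct and have sizes between $k$ and $\alpha$, so there are at most $\alpha-k+1$ such indices.

Without feedforward synapses only $k=0$ occurs, and $n\le\alpha+1$. With them, $n\le\sum_{k=0}^\alpha(\alpha-k+1)=\binom{\alpha+2}2$, so $\alpha\ge a-2$.
\end{proof}

The same chain shows that the convergence times in Theorems~\ref{thm:main} and~\ref{thm:general} cannot be reduced below $\Omega(\log n/\log\log n)$.

\begin{observation}\label{obs:time}
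If a network with $\alpha$ auxiliary neurons solves WTA in $T$ rounds, then $(\alpha+1)^{2T}\ge n$.
\end{observation}

\begin{proof}
Group the inputs $X_m$ by the history of the inhibitors so far. Within a group, the state of every excitatory neuron is monotone in the input, by induction on time. So the sets of inhibitors firing in the next sub-round are nested, and the group splits into at most $\alpha+1$ groups. At most $2T$ such splits precede $Y^T$. If $X_m\supsetneq X_{m'}$ were then still in one group, monotonicity would give $j_{m'}\in Y^T_m=\{j_m\}$, which is false.
\end{proof}

\section{WTA with Interconnected Inhibitors}\label{sec:main}

\subsection{Upper Bound Network}

We describe the auxiliary layer as a small machine that acts on the set $Y$ of firing outputs. Partition $[n]$ into \emph{contenders} $C$ and \emph{memory cells} $J$. In this section $J=\emptyset$; memory cells are used in Section~\ref{sec:exc}.

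\paragraph{Programs.} Fix a word length $B$ and let $Q=2^B$. A \emph{key} is a function $[n]\to\{0,\dots,Q-1\}$. A \emph{sensor} is a function $\sigma:[n]\to\mathbb R_{\ge0}$, and we write $\sigma(Y)=\sum_{j\in Y}\sigma(j)$. A \emph{program} consists of a list of keys, a list of sensors and a deterministic multitape Turing machine. The finite control of the machine does not depend on $n$, but its initial tapes may. It has three special instructions, in which $v\in\{0,\dots,Q-1\}$ and $\kappa$ is the sum of any subset of the keys:
\begin{itemize}
\item $\Keep(\kappa\le v)$ replaces $Y$ by $\{j\in Y:\kappa(j)\le v\}$. It is ignored if $Y\cap C=\emptyset$.
\item $\Add(\kappa\le v)$ replaces $Y$ by $Y\cup\{j\in X:\kappa(j)\le v\}$.
\item $\Test(\sigma>v)$ tells the machine whether $\sigma(Y)>v$.
\end{itemize}
The program \emph{isolates in time $T$} if, for every $X\supseteq J$ that meets $C$, the run starting with $Y=X$ reaches $|Y\cap C|=1$ within $T$ steps. It is \emph{safe} if $J=\emptyset$ and $Y$ stays nonempty until then. Its \emph{size} $S$ is an upper bound on $B$, on the numbers of keys and sensors, on the tape length and on $\log T$. Preparing and executing a special instruction takes $O(S)$ steps.

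\begin{lemma}[Simulation]\label{lem:sim}
For every program of size $S$ that isolates in time $T$, there is a network with $O(S)$ auxiliary neurons, all inhibitors, with the following properties.
\begin{enumerate}
\item[(1)] If $Y^t\cap C=\{j\}$ for some $t\ge1$, the same holds in all later rounds, even if the inputs in $J$ change over time.
\item[(2)] For every $X\supseteq J$ that meets $C$ and every initial configuration, $|Y^t\cap C|=1$ for some $1\le t\le O(T)$.
\item[(3)] In rounds $t\ge1$, an inhibitor $\zone$ fires exactly when $|Y^t\cap C|=1$. An output with a silent input is silent, and an uninhibited output with a firing input fires.
\end{enumerate}
In particular, if $J=\emptyset$, the network solves WTA in $O(T)$ rounds. If the program is safe, the network needs no feedforward synapses.
\end{lemma}

The proof is in Appendix~\ref{app:sim}. A key becomes the outgoing weights of one inhibitor, and a sensor becomes the incoming weights of another. Three further inhibitors switch between the instructions and preserve a lone winner, following the division into stability and convergence inhibitors in \cite{LMP17}.

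Our program uses the familiar fact that cutting at the mean never removes every competitor, as in mean-based analog WTA networks \cite{YCWL95}. It reads a potential by successive comparisons, as the neuro-RAM of \cite{LMP17b} does. The difficulty here is that the machine cannot store even the number of competitors.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $L=\lceil\log n\rceil$, $\ell=\lceil L^{2/3}\rceil$, $p=\lceil L/\ell\rceil$ and $q=2^\ell$, so that $q^p\ge n$. Let $d_1(j),\dots,d_p(j)$ be the base-$q$ digits of $j-1$, and let $d_0(j)=1$. Take $B=3\ell$. The keys are $d_i$ and $q-1-d_i$ for $1\le i\le p$. The sensors are
\[
q^{1-e}d_i\qquad\text{for }0\le e<p\text{ and }0\le i\le p.
\]
There are $p(p+1)=O(L^{2/3})$ of them.

\emph{A safe cut.} Suppose $Y\ne\emptyset$, and fix $1\le i\le p$ and an integer $0\le m\le q-2$. We show how to restrict $Y$ to one of the sides $\{d_i\le m\}$ and $\{d_i\ge m+1\}$ without emptying it.

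By binary search with $\Test$, the machine can compute $\min(\lceil\sigma(Y)\rceil,Q)$ for any sensor $\sigma$. It tries the sensors $q^{1-e}d_0$ in turn until it finds a scale $\gamma=q^{1-e}$ for which
\[
N=\lceil\gamma|Y|\rceil\quad\text{satisfies}\quad q\le N\le q^2.
\]
Such a scale exists, because $q^e\le|Y|\le q^{e+1}$ for some $0\le e<p$. It then calls $\Test(\gamma d_i>mN)$, which is allowed since $mN<q^3=Q$.

If the answer is yes, then $\gamma d_i(Y)>m\gamma|Y|$, so some member of $Y$ has $d_i\ge m+1$. The machine calls $\Keep(q-1-d_i\le q-2-m)$. If the answer is no, then, using $m<N-1<\gamma|Y|$,
\[
\gamma d_i(Y)\le mN\le m(\gamma|Y|+1)<(m+1)\gamma|Y|.
\]
So some member of $Y$ has $d_i\le m$, and the machine calls $\Keep(d_i\le m)$.

\emph{The program.} For $i=1,\dots,p$, the machine maintains an interval containing $d_i(j)$ for all $j\in Y$. It starts with $\{0,\dots,q-1\}$ and halves it by $\ell$ safe cuts. Then $d_i$ is constant on $Y$, and the machine forgets its value. At the end, $Y$ is nonempty and its members agree in every digit, so $|Y|=1$.

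The machine stores $O(1)$ words, and the size is $S=O(L^{2/3})$. There are $p\ell=O(L)$ cuts. Each uses $O(p\ell)$ special instructions and one multiplication, so $T=O(L^{8/3})$. The program is safe, and Lemma~\ref{lem:sim} completes the proof.
\end{proof}

\subsection{Lower Bound: A Population Size That the Inhibitors Cannot Resolve}

Fix a network that solves WTA with $\alpha$ inhibitors, no other auxiliary neurons and no feedforward synapses. The argument works for any number of inhibitor sub-rounds.

\paragraph{Lower Bound Overview.} For each population size $k$, we give every output a profile that records how $k$ copies of it would look to the inhibitors. We first show that few outputs can share a profile. We then find a $k$ at which many outputs have only a few profiles among them.

Let $u_i(j)\ge0$ be the weight from $y_j$ to inhibitor $z_i$, and let $u_i(Y)=\sum_{j\in Y}u_i(j)$. Let $\Theta_i$ be the set of numbers obtained by adding to the bias of $z_i$ the magnitudes of any subset of its incoming inhibitory weights. Thus $|\Theta_i|\le2^\alpha$. In round $t$, $z_i$ fires if and only if $u_i(Y^t)$ exceeds an element of $\Theta_i$ that is determined by the inhibitor states it sees. Define
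\[
\rk_i(u)=|\{\theta\in\Theta_i:\theta<u\}|.
\]
If $P=(\rk_i(u_i(Y^t)))_{i\le\alpha}$, then $P$ decides all these comparisons. So $Z^t=F_P(Z^{t-1})$ for a map $F_P$ that depends only on $P$. The \emph{$k$-profile} of output $j$ is the vector $(\rk_i(k\,u_i(j)))_{i\le\alpha}$.

\paragraph{(1) Few outputs share a profile.}

\begin{lemma}\label{lem:profile}
For every integer $k\ge2$, fewer than $k(2^\alpha+1)$ outputs have any given $k$-profile.
\end{lemma}

\begin{proof}
The inhibitors are excited only by outputs, so $Y^t=\emptyset$ implies $Z^t=\emptyset$. This has two consequences for executions from rest. First, each $y_j$ fires when $x_j$ fires and there is no inhibition, since otherwise the network would stay at rest on $X=\{j\}$. Hence $Y^1=X$. Second, if $X\neq\emptyset$, then $Y^t\neq\emptyset$ for all $t\ge1$. Otherwise the execution would return to rest, and would do so infinitely often.

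Fix a profile $P$, and put $\zeta^0=\emptyset$ and $\zeta^t=F_P(\zeta^{t-1})$. For an output $j$, let $\tau(j)$ be the least $t\ge1$ such that the inhibitors $\zeta^t$ silence $y_j$ even when its input and self-loop are active. Put $\tau(j)=\infty$ if there is no such $t$. A finite $\tau(j)$ is the position of the first occurrence of some set in the sequence $\zeta^1,\zeta^2,\dots$. So $\tau$ takes at most $2^\alpha+1$ values.

Suppose $k(2^\alpha+1)$ outputs have $k$-profile $P$. Then some $k$ of them have the same value $\tau$. Let $X$ consist of these $k$ indices. The number $u_i(X)$ is the mean of the numbers $k\,u_i(j)$ for $j\in X$. These all have rank $P_i$ and $\rk_i$ is monotone, so $\rk_i(u_i(X))=P_i$.

By induction, the execution from rest on $X$ has $Y^t=X$ and $Z^t=\zeta^t$ for all $1\le t\le\tau$. If $\tau=\infty$, then $k\ge2$ outputs fire forever. Otherwise $Y^{\tau+1}=\emptyset$. Both are impossible.
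\end{proof}

\paragraph{(2) At some population size there are few profiles.} The elements of $\Theta_i$ are subset sums of $\alpha+1$ nonnegative numbers. The following elementary fact confines them to a few scales.

\begin{lemma}\label{lem:sums}
The nonempty subset sums of $m$ positive numbers lie in a union of $m$ intervals of the form $(A/2,A]$.
\end{lemma}

\begin{proof}
Order the numbers as $v_1\le\dots\le v_m$, and let $A_r=v_1+\dots+v_r$ with $A_0=0$. For a nonempty subset sum $\theta$, choose $r$ with $A_{r-1}<\theta\le A_r$. The subset contains an index at least $r$, so $\theta\ge v_r$. Hence $2\theta>A_{r-1}+v_r=A_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
By Lemma~\ref{lem:sums}, the positive elements of $\Theta_i$ lie in a union $U_i$ of at most $\alpha+1$ intervals $(A/2,A]$. Let $E=\lfloor\frac12\log n\rfloor$. For $e\in[E]$, call $z_i$ \emph{sensitive} to $(j,e)$ if $2^eu_i(j)\in U_i$.

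For fixed $i$ and $j$, each of the intervals contains $2^eu_i(j)$ for at most one $e$. So each output $j$ has at most $\alpha(\alpha+1)$ sensitive pairs $(i,e)$. It therefore has an exponent $e(j)$ for which at most
\[
h=\alpha(\alpha+1)/E
\]
inhibitors are sensitive. Choose a set $G$ of at least $n/E$ outputs with the same exponent $e$.

We count the $2^e$-profiles in $G$. The set $(0,\infty)\setminus U_i$ has at most $\alpha+2$ components, and $\rk_i$ is constant on each. For each $i$, record whether $2^eu_i(j)$ is zero, lies in a particular one of these components, or lies in $U_i$. There are at most $(\alpha+4)^\alpha$ records. A record determines all but at most $h$ coordinates of the profile, and each remaining coordinate has at most $2^\alpha+1$ values. Lemma~\ref{lem:profile} with $k=2^e\le2^E$ now gives
\[
\frac nE\le|G|\le2^E(\alpha+4)^\alpha(2^\alpha+1)^{h+1}.
\]
Taking logarithms,
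\[
\tfrac12\log n\le\log E+\alpha\log(\alpha+4)+(\alpha+1)+\frac{\alpha(\alpha+1)^2}{E}.
\]
If $\alpha<\frac12\log^{2/3}n$, the last term is at most $(\frac14+o(1))\log n$ and the other terms on the right are $o(\log n)$. This is a contradiction for large $n$.
\end{proof}

\section{Allowing Excitatory Auxiliary Neurons}\label{sec:exc}

We now prove Theorem~\ref{thm:general}.

\paragraph{Lower Bound.} By Theorem~\ref{thm:plain} we may assume $\alpha\ge1$. When $x_j$ fires, the next state of $y_j$ is a linear threshold function of $\alpha+1$ bits: its own state and the states of the auxiliary neurons. If two outputs $j\neq j'$ had the same function, they would agree in every round of the execution from rest on $X=\{j,j'\}$, and neither could win. For $m\ge2$ there are at most $2^{m^2}$ linear threshold functions of $m$ bits \cite{Mur71}. Hence $n\le2^{(\alpha+1)^2}$.

\paragraph{The Program.} We may assume $n$ is large. Let $s=\lceil\sqrt{\log n}\rceil$, $q=2^s$ and $B=s+1$. Reserve a set $J$ of $s^2$ outputs, arranged as cells $(i,k)$ with $1\le i\le s$ and $0\le k<s$. For $j\in C=[n]\setminus J$, let $d_1(j),\dots,d_s(j)$ be the base-$q$ digits of $j-1$. Put $d_i=0$ on $J$.

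The keys are the $d_i$, the indicator $\mathbf 1_J$, the indicators $r_i$ of the rows of $J$, and the indicators $c_k$ of its columns. The sensors are $\mathbf 1_C$ and $\sigma_1,\dots,\sigma_s$, where $\sigma_i$ equals $2^k$ on cell $(i,k)$ and vanishes outside row $i$. The machine can then do the following.
\begin{itemize}
\item \emph{Restore} $Y\cap C$ to $X\cap C$ by $\Add(\mathbf 1_J\le0)$. This does not change $Y\cap J$.
\item \emph{Filter} by $\Keep(d_i\le v)$. This does not change $Y\cap J$ either.
\item \emph{Erase} the single cell $(i,k)$ by restoring and then calling $\Keep(r_i+c_k\le1)$.
\item \emph{Read} the $s$-bit number $\sigma_i(Y)$ by binary search.
\end{itemize}
All cells start in $Y$, so each row can be written once by erasing its zero bits.

Let $(t_1,\dots,t_s)$ be the lexicographically least digit string in $X\cap C$. Suppose rows $1,\dots,i-1$ hold $t_1,\dots,t_{i-1}$. A \emph{trial} of a value $v$ begins by restoring. For each $h<i$ it reads $t_h$ and filters by $d_h\le t_h$. It then filters by $d_i\le v$ and calls $\Test(\mathbf 1_C>0)$.

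By minimality, the contenders that pass the first $i-1$ filters are exactly those whose digits begin with $t_1,\dots,t_{i-1}$. So the answer is yes if and only if $v\ge t_i$. The machine finds $t_i$ in $s$ trials and writes it in row $i$. For $i=s$, one more trial with $v=t_s$ leaves exactly one contender. There are $O(s^2)$ trials of $O(s^2)$ special instructions each. The program thus has size $O(s)$ and isolates in time $T=O(s^5)$.

\paragraph{The Network.} Let $\mathcal N$ be the network that Lemma~\ref{lem:sim} gives for this program. It remains to supply the memory cells with excitation, and to handle inputs that meet $J$. We add the following neurons. To \emph{veto} a neuron is to inhibit it with a weight that exceeds its total excitation in magnitude.
\begin{itemize}
\item An early inhibitor $z_J$ fires when some input in $J$ fires. It vetoes the outputs in $C$ and all auxiliary neurons of $\mathcal N$.
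\item A late inhibitor $z_C$ fires when some input in $C$ fires, unless it is vetoed by $z_J$.
\item A late excitatory neuron $\zex$ fires when some input in $C$ fires, unless it is vetoed by $z_J$ or $\zone$. It excites each $y_j$ with $j\in J$ with the same weight as $x_j$ does.
\item We attach the $O(s)$ inhibitors of the second network of Section~\ref{sec:warm} to the inputs and outputs in $J$. Their synapses onto outputs are vetoes, and they are themselves vetoed by $z_C$.
\end{itemize}
There are $O(s)$ auxiliary neurons, and only $\zex$ is excitatory. We check the three kinds of input.

If $X=\emptyset$, then $\zex$ is silent from round $1$ on, and all outputs are silent from round $2$ on.

If $X$ meets $J$, then after $O(1)$ rounds $z_C$, $\zex$, the outputs in $C$ and the auxiliary neurons of $\mathcal N$ are silent. By Lemma~\ref{lem:sim}(3), the outputs in $J$ then follow the network of Section~\ref{sec:warm}, which selects a winner in $X\cap J$.

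If $\emptyset\ne X\subseteq C$, then after $O(1)$ rounds $z_J$ and the inhibitors from Section~\ref{sec:warm} are silent. From then on, as long as $\zone$ is silent, $\zex$ fires and $\mathcal N$ behaves as it does on input $X\cup J$. By Lemma~\ref{lem:sim}(2), exactly one contender fires in one of the next $O(T)$ rounds. By Lemma~\ref{lem:sim}(1), it remains the only firing contender. So $\zone$ fires forever, $\zex$ stops, and the memory cells fall silent.

The network therefore solves WTA in $O(\log^{5/2}n)$ rounds. Appendix~\ref{app:one} gives the version with a single auxiliary sub-round, which completes the proof of Theorem~\ref{thm:general}. \qed

\section{Discussion}

No bounded number of auxiliary neurons can replace the noise in the networks of \cite{LMP17}, although $O(\sqrt{\log n})$ can. Our two smallest networks simulate a digital machine and use precisely chosen weights. They show that the lower bounds are tight, and we do not propose them as biological circuits.

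We have not determined the optimal size when the auxiliary neurons are all inhibitors and have both feedforward synapses and interconnections. With two sub-rounds, our theorems place it between $\Omega(\sqrt{\log n})$ and $O(\log^{2/3}n)$. Such a network keeps its auxiliary state when all outputs are silenced, but it cannot excite idle outputs to use as memory. It also remains open whether networks of optimal size can meet the time bound of Observation~\ref{obs:time}.

\appendix
\section{Missing Proofs}

\subsection{Proof of the Simulation Lemma (Lemma~\ref{lem:sim})}\label{app:sim}

\paragraph{Gates.} A \emph{driven} inhibitor has bias $1/2$, weight $1$ from every input in $C$, and weight $-n$ on each incoming inhibitory synapse. For a safe program, the weights $1$ come from the outputs instead of the inputs. A round is \emph{powered} if at least one of these sources fires in it. In a powered round, a driven inhibitor fires exactly when it sees no inhibitory spike.

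Give every late inhibitor $g$ a driven early companion $\bar g$ that is inhibited only by $g$. In a powered round $t$, $\bar g$ fires exactly when $g$ did not fire in round $t-1$. A \emph{gate} is a driven late inhibitor. A synapse from $g$ makes it require that $g$ was silent in round $t-1$, and a synapse from $\bar g$ makes it require that $g$ fired. So in powered rounds a gate computes any chosen conjunction of literals of the previous states of the late neurons. The empty conjunction is true.

\paragraph{Encoding the Machine.} Encode a machine configuration by $O(S)$ bits, using $O(1)$ bits for the control state and for the symbol and head mark of each tape cell. Among these bits are a $B$-bit number $V$, one selector bit per key, and two flags $(\mathit{keep},\mathit{block})$. The flags are normally $(0,1)$.

To execute $\Keep(\kappa\le v)$ or $\Add(\kappa\le v)$, the machine sets the selectors and puts $V=Q-1-v$. It then sets the flags for one step, to $(1,1)$ for $\Keep$ and to $(0,0)$ for $\Add$. To execute $\Test(\sigma>v)$, it puts $V=v$, waits a step, and reads the \emph{sensor bit} of $\sigma$ from a read-only track.

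The all-zero string is a special \emph{boot} configuration whose successor is the initial configuration. Its flags make it act as an $\Add$ with no keys selected, which sets $Y=X$. Finally, append a $c$-bit counter, where $c$ is least with $2^c>T+4$. The counter is incremented modulo $2^c$ at every step, whether or not the other bits encode a valid configuration.

Let $\varphi$ be the resulting successor map, a function of the current string and the sensor bits. It has a constant-depth circuit of $O(S)$ conjunctions of literals with unbounded fan-in. Indeed, each scanned symbol is a disjunction over cells, and the new content of a cell depends on its neighbors and $O(1)$ global bits. The boot configuration is detected by one conjunction, and each carry of the counter is one conjunction. The behavior of $\varphi$ on invalid configurations is whatever this circuit gives.

\paragraph{Running the Machine.} Pad this circuit with identity gates so that it has $D=O(1)$ layers, $D\ge2$, each reading only the one before. Feed layer $D$ back into layer $1$, and let $R^t$ be the string in layer $D$ in round $t$. We write $V^t$, $\kappa^t$ and so on for the values in $R^t$, where $\kappa^t$ is the sum of the selected keys.

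The sensor bit of $\sigma$ is a late inhibitor with bias $0$. It has weight $\sigma(j)$ from $y_j$, and weight $-2^k$ from the gate in layer $D$ that holds bit $k$ of $V$. It fires in round $t$ exactly when $\sigma(Y^t)>V^{t-1}$.

We make two additions. First, add a path of gates $g_1,\dots,g_{D-1}$, where $g_1$ is the empty conjunction and $g_i$ copies $g_{i-1}$. Include the literal $g_{D-1}$ in every gate of layer $D$. Second, add a gate $\zres$ that is the conjunction of the counter bits in layer $D$. Include the literal $\neg\zres$ in every gate, including $\zres$ itself. Then:
\begin{enumerate}
\item[(A)] If $\zres$ fires, all gates are silent in the next round.
\item[(B)] If rounds $t+1,\dots,t+D$ are powered and $\zres$ is silent in rounds $t,\dots,t+D-1$, then $R^{t+D}$ is $\varphi$ applied to $R^t$ and the sensor bits of round $t$.
\item[(C)] If all gates are silent in round $t_0$, then $R^t=0$ for $t_0\le t<t_0+D$. This is because $g_{D-1}$ stays silent through round $t_0+D-2$.
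\end{enumerate}

\paragraph{Connecting the Outputs.} Let $z_s$ be the gate in layer $D$ that holds $\mathit{block}$. Add three inhibitors, each with weight $1$ from every output in $C$.
\begin{itemize}
\item $\ztwo$ is early and has bias $3/2$.
\item $\zone$ is late, has bias $1/2$, and has weight $-n$ from $\ztwo$. It fires exactly when $|Y^t\cap C|=1$.
\item $z_c$ is late, has bias $3/2$, and has the same incoming inhibitory synapses as the gate in layer $D$ that holds $\mathit{keep}$. In a powered round it fires exactly when $\mathit{keep}^t=1$ and $|Y^t\cap C|\ge2$.
\end{itemize}
Let $K$ be the number of keys and put $W=(K+1)Q$. Connect the gates in layer $D$ that hold $V$ and the selectors, together with $z_s$, $\zone$ and $z_c$, to the outputs so that $y_j$ receives total inhibition
\[
I_j^t=V^t+\kappa^t(j)+Q\,(z_s^t+\zone^t)+Wz_c^t.
\]
This is an integer, and $V^t+\kappa^t(j)<W$ always. Give $y_j$ input weight $W+2Q$, self-loop weight $W+Q$ and bias $W+Q+\frac12$. Then
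\begin{equation}\label{eq:rule}
y_j^{t+1}=1\quad\Longleftrightarrow\quad x_j=1\ \text{ and }\ I_j^t<Q+(W+Q)\,y_j^t.
\end{equation}
The network has $O(S)$ inhibitors, and for a safe program it has no feedforward synapses. Property (3) follows from \eqref{eq:rule} and the definition of $\zone$.

\paragraph{Stability.} Suppose $Y^t\cap C=\{j\}$ with $t\ge1$. Then $x_j=1$, $\zone$ fires and $z_c$ is silent. So every output receives inhibition in $[Q,W+2Q)$. By \eqref{eq:rule}, $y_j$ fires again and no silent output starts to fire. This proves (1).

\paragraph{Convergence.} Let $X\supseteq J$ meet $C$. Suppose, for a contradiction, that $|Y^t\cap C|\ne1$ for all $1\le t\le D(2^c+T+3)+1$. Then $\zone$ is silent in these rounds. By \eqref{eq:rule}, the flags act as intended:
\begin{itemize}
\item With flags $(0,1)$, we have $Q\le I_j^t<W+Q$, so $Y$ is unchanged.
\item With flags $(0,0)$, all firing outputs continue. A silent output $j\in X$ starts exactly when $V^t+\kappa^t(j)<Q$. This is $\Add$.
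\item With flags $(1,1)$, no output starts. If $|Y^t\cap C|\ge2$, a firing output continues exactly when $V^t+\kappa^t(j)<Q$. If $Y^t\cap C=\emptyset$, then $z_c$ is silent and $Y$ is unchanged. This is $\Keep$.
\end{itemize}

We claim that all gates and $z_c$ are silent in some round $1\le t_0\le D2^c+1$. An unpowered round can occur only in the network of a safe program. It has $Y^t=\emptyset$, so every inhibitor is silent in it, and the claim holds. Otherwise all these rounds are powered. If $\zres$ were silent in rounds $0,\dots,D2^c$, then by (B) the counters in $R^0,R^D,\dots,R^{D(2^c-1)}$ would take every value. One of them would be all ones, which makes $\zres$ fire in the next round. So $\zres$ fires by round $D2^c$. It inhibits $z_c$ as well as the gates, and the claim follows from (A).

Divide the rounds from $t_0$ on into blocks of length $D$, numbered from $0$. By (C), $R^t$ is the boot configuration throughout block $0$, and $Y^{t_0+1}=X$. We show by induction that throughout block $m\ge1$, the string $R^t$ encodes the configuration of the program after $m-1$ steps, with counter $m$. We also show that from the second round of block $m$ through the first round of block $m+1$, $Y^t$ is the program's set after the instruction of that configuration. The induction continues until the program isolates a contender.

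The statement about $Y^t$ holds because $\Keep$ and $\Add$ are idempotent. The statement about $R^t$ follows from (B), for three reasons. First, the counter is not all ones, so $\zres$ is silent. Second, all rounds after $t_0$ are powered, by the inputs or by safety. Third, the successor of a valid configuration depends on a sensor bit only in the reading step of a $\Test$. That block and the one before it have the same $V$ and have flags $(0,1)$, so the sensor bit is correct throughout the block.

The program reaches $|Y\cap C|=1$ within $T$ steps, so the network does so by the end of block $T+1$. This contradiction proves (2), since $2^c=O(T)$. \qed

\subsection{A Single Auxiliary Sub-Round}\label{app:one}

We adapt the network of Section~\ref{sec:exc} so that all auxiliary neurons share one sub-round, at the price of $O(\sqrt{\log n})$ excitatory ones.

Remove the companions. Replace each gate and each sensor bit by an inhibitory copy and an excitatory copy with the same bias and incoming synapses. The two copies agree from round $1$ on, and the inhibitory copy takes over the synapses onto outputs and sensor bits. A gate with $m$ positive literals receives weight $1$ from each input in $C$, weight $n$ from the excitatory copy of each positive literal, and weight $-n$ from the inhibitory copy of each negated one. Its bias is $mn+\frac12$. In a powered round it computes the same conjunction as before, with the same delay. Treat $z_c$ in the same way, with the outputs in $C$ in place of the inputs and with bias $mn+\frac32$.

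Replace $\zone$ and $\ztwo$ by an inhibitor that fires when $|Y^t\cap C|\ge1$ and an excitatory neuron that fires when $|Y^t\cap C|\ge2$. Give the first the outgoing weights of $\zone$, and give the second their negatives. Together they have exactly the effect of $\zone$.

Let $z_J$ veto all of these neurons. The only remaining use of two sub-rounds was that late neurons saw $z_J$ without delay. The state of $z_J$ is constant from round $1$ on, so the added delay only lengthens the initial $O(1)$ rounds in the analysis of Section~\ref{sec:exc}. \qed

\end{document}
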